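\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Flood}{\mathsf{Flood}}
\newcommand{\Some}{\mathsf{Some}}
\newcommand{\All}{\mathsf{All}}

\title{Exact Byzantine Consensus over Directed Networks\\ in Polynomially Many Rounds Using Cumulative Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a decentralized system often have to settle on one common value although some of them behave arbitrarily. The directed networks on which this is possible were characterized by Tseng and Vaidya in 2012. However, their algorithm tries the candidate sets of unreliable agents one after another and takes exponentially many rounds, and the round complexity of the problem was left open. We show that polynomially many rounds always suffice. First, we observe that among any collection of hypotheses about the faults, a polynomial fraction let the same reliable agent reach the whole network. Next, we run all hypotheses in parallel and give each one a cumulative budget that the true hypothesis cannot exceed. In polynomially many rounds, either the agents agree or half of the hypotheses are discarded. The resulting deterministic algorithm, \textsf{ALBA}, takes $\mathcal O(n^3\log n)$ rounds on every $n$-agent directed network on which consensus with $f$ Byzantine agents is possible at all. Finally, the bound remains polynomial for an arbitrary family of agent and link faults. The total communication is exponential, as it was before.
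\end{abstract}

\section{Introduction}

Decentralized learning, estimation and control all require the agents of a network to end with a common value. In the most basic version of this task, each agent $u$ starts with a bit $b_u$ and has to output a bit $b_u^\ast$ such that
\begin{equation}\label{eq:consensus}
b_u^\ast=b_v^\ast\in\{b_w: w\text{ is reliable}\}\qquad\text{for all reliable agents }u,v.
\end{equation}
The unreliable (Byzantine) agents may send anything, and may send different messages to different neighbors. On a complete network of $n>3f$ agents, at most $f$ of them unreliable, \eqref{eq:consensus} can be solved in $f+1$ rounds \cite{psl}, which is optimal \cite{fl}. An undirected network admits a solution only if it is $(2f+1)$-connected. Any two agents can then talk reliably over disjoint paths and simulate the complete network \cite{dolev}, so polynomially many rounds are again enough.

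However, this reduction fails when links have a direction. There are directed networks on which consensus is possible although some reliable agents cannot send a bit reliably to others \cite{tv12,stv}. Which part of the network can be heard depends on where the faults are, and the agents do not know this. The question we settle is whether every directed network that admits consensus admits it in polynomially many rounds.

\textbf{Related work.} Tseng and Vaidya \cite{tv12,tv15} found the necessary and sufficient condition for \eqref{eq:consensus} on directed networks with at most $f$ unreliable agents. Their algorithm spends at least one phase on each set of at most $f$ agents, which is $2^{\Omega(n)}$ phases when $f=\Theta(n)$. They note that the optimal round complexity is unknown \cite{tv12}. The later algorithms for the tight conditions under local broadcast \cite{ktv} and under digital signatures \cite{vt26} also enumerate the candidate sets, and the latter work, from 2026, ends by asking for efficient algorithms on directed graphs. Sakavalas, Tseng and Vaidya \cite{stv} restated the condition of \cite{tv12} as the \emph{3-reach} condition. They run one thread per candidate set in parallel, but obtain approximate consensus, in an asynchronous model. Iterative methods \cite{vtl,leblanc} use short messages, but need stronger conditions on the network and agree only in the limit. Their quantized variant \cite{dibaji} is randomized. We know of no earlier algorithm that solves \eqref{eq:consensus} under the tight condition, for all $f$, in $2^{o(n)}$ rounds.

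Our starting point is the \textsf{ROAD} algorithm of Li, Kailkhura, Goldhahn, Ray and Varshney \cite{road} for decentralized ADMM. There, an agent accumulates a deviation statistic for each neighbor and stops using the neighbor once the statistic exceeds a threshold derived from the error-free case. An attacker must therefore either be discarded or have bounded total influence. We borrow this principle, though none of the theorems of \cite{road}. We also use several classical ideas: graded agreement \cite{bracha,fm}, the demand for a fresh endorsement in every phase \cite{dffls,ds}, the repetition of a step that preserves agreement \cite{bgp}, the load bound for quorum systems \cite{nw}, and the halving argument of online learning \cite{littlestone}.

\textbf{Contributions.} We prove that whenever \eqref{eq:consensus} can be solved deterministically on a directed network, it can be solved in polynomially many rounds. This holds for every family of possible faults, including faulty links. The main step is to attach the cumulative budget of \textsf{ROAD} to each \emph{hypothesis} about the faults. A budget per neighbor does not serve here, because reliable neighbors relay forged messages and would use it up. First, we show that some reliable agent can signal to everyone under a $1/\sqrt n$ fraction of any set of surviving hypotheses. Next, we show that the budgets turn this weak guarantee into an alarm that can be forged only polynomially often, unless half of the hypotheses are discarded. Finally, we show that such an alarm suffices for exact consensus. With $f$ unreliable agents, the algorithm takes $\mathcal O(n^3\log n)$ rounds and needs no knowledge of the topology. Our result concerns rounds. The messages and the local computation are exponential in general, and we do not claim that the degree of the polynomial is optimal.

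\section{Problem Formulation}

\subsection{Consensus over a Directed Network}

The network is a simple directed graph $G=(V,E)$ with $n=|V|\ge2$ agents. Time proceeds in synchronous rounds. In each round, an agent sends a message on each outgoing link, determined by its input and by what it received in earlier rounds. It then receives a message on each incoming link, and it knows the identity of the agent at the other end. Algorithms are deterministic and use no cryptography.

\subsection{Consensus with Unreliable Agents and Links}

A \emph{fault pattern} is a set $A\subseteq V\cup E$ that does not contain all of $V$. It \emph{controls} the link $(v,u)$ if $v\in A$ or $(v,u)\in A$. For any $A\subseteq V\cup E$, we write $G-A$ for the graph obtained by deleting the agents and links in $A$.

The agents know $V$ and a family $\cF$ of $N\ge1$ fault patterns. In an execution, one unknown pattern $F\in\cF$ is the \emph{true} pattern. The agents in $H=V\setminus F$ are \emph{reliable} and follow the algorithm. An all-knowing adversary chooses the messages on the links controlled by $F$, and all other messages arrive unchanged. An algorithm \emph{solves consensus for $(G,\cF)$} if, in every execution, all reliable agents produce outputs and \eqref{eq:consensus} holds.

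The \emph{threshold case} is the setting of \cite{tv12,tv15}, in which $\cF$ consists of all sets of at most $f$ agents, with $1\le f<n/3$. General families of agent faults were treated for complete networks in \cite{fitzi}.

\subsection{Problem Assumptions}

\begin{definition}
For $A\subseteq V\cup E$ and $u\in V\setminus A$, the reach set $R_u(A)$ consists of the agents that have a directed path to $u$ in $G-A$, including $u$ itself.
\end{definition}

\begin{assumption}\label{ass}
For all $F,A,B\in\cF$, all $u\in V\setminus(F\cup A)$ and all $v\in V\setminus(F\cup B)$,
\begin{equation}\label{eq:reach}
R_u(F\cup A)\cap R_v(F\cup B)\ne\emptyset .
\end{equation}
\end{assumption}

In the threshold case this is the 3-reach condition of \cite{stv}. It loses no generality, by the standard indistinguishability argument \cite{flm,tv12}.\footnote{All proofs are in the supplementary materials. They do not rely on any cited result.}

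\begin{theorem}\label{thm:nec}
If Assumption~\ref{ass} fails, no algorithm solves consensus for $(G,\cF)$. This remains true if each agent may run forever and $b_u^\ast$ is only required to be the limit of its real-valued estimates.
\end{theorem}

From now on Assumption~\ref{ass} holds. We let $D\ge1$ be a known upper bound on all finite distances in the graphs $G-(F\cup A)$ with $F,A\in\cF$. The choice $D=n-1$ is always allowed.

\section{Propagation Analysis}\label{sec:prop}

Fix the true pattern $F$. We think of each $A\in\cF$ as a hypothesis about $F$. Call $A$ \emph{proper} if $H\setminus A\neq\emptyset$. For a proper $A$, define its \emph{source set}
\[
S_A=\bigcap_{u\in H\setminus A}R_u(F\cup A).
\]
These are the reliable agents that reach all of $H\setminus A$ along paths avoiding both the true faults and the suspected ones. The sets $S_A$ depend on $F$ and appear only in the analysis. Any two of them intersect (Lemma~\ref{lem:source}).

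If every agent $u$ holds a bit $x_u$, we write $x\equiv0$ or $x\equiv1$ when all \emph{reliable} agents hold that value. Thus $x\not\equiv0$ means that some reliable agent holds $1$.

\subsection{Flooding and Voting}

We use three procedures. Each takes $D$ rounds, takes one bit from every agent, and returns one bit to every agent. A missing or malformed bit is read as $0$.
\begin{itemize}
\item $\Flood_A(x)$. An agent $u\notin A$ starts with the bit $x_u$. In each round it sends its bit on all outgoing links. It then replaces its bit by the OR of that bit and the bits received on links not controlled by $A$. It returns its final bit. An agent $u\in A$ takes no part and returns $1$.
\item $\Some(x)$. Run $\Flood_B(x)$ for all $B\in\cF$ in parallel. Each agent returns the AND of its $N$ results.
\item $\All(x)$. Run $\Some(1-x)$. Each agent returns the complement of its result.
\end{itemize}
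The results depend on the adversary, who may treat two calls with the same input differently. The following statements hold for every call.

\begin{theorem}\label{thm:vote}
Let $x$ be any assignment of bits.
\begin{enumerate}
\item[(a)] If $x\equiv\beta$ with $\beta\in\{0,1\}$, then $\Some(x)\equiv\beta$ and $\All(x)\equiv\beta$.
\item[(b)] If a call gives $\All(x)\not\equiv0$, then every source set $S_A$ contains an agent $k$ with $x_k=1$. Moreover, $\Flood_A(x)\equiv1$ for every $A\in\cF$, and $\Some(x)\equiv1$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:vote} provides graded agreement: if one reliable agent passes the strong test $\All$, every reliable agent passes the weak test $\Some$. It does not provide exact agreement, since the adversary may split the reliable agents on either test.

\subsection{An Agent Heard under Many Hypotheses}

Define
\begin{equation}\label{eq:q}
q=\begin{cases}
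\min\{f+1,\lceil n/(f+1)\rceil\}&\text{in the threshold case,}\\
\lceil\sqrt n\,\rceil&\text{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}\label{thm:popular}
For every nonempty family $\cM\subseteq\cF$ of proper patterns, there is a reliable agent $k$ with
\[
|\{A\in\cM: k\in S_A\}|\ge|\cM|/q.
\]
\end{theorem}

Theorem~\ref{thm:popular} suggests accepting a signal whenever it arrives under roughly a $1/q$ fraction of the hypotheses. A signal from $k$ is then accepted by everybody. However, the agents do not know who $k$ is, and the adversary can forge such a signal through false hypotheses. The next section limits how often it can do so.

\section{Alarm-Budget Agreement Algorithm (\textsf{ALBA})}

\textsf{ALBA} (Algorithm~\ref{alg}) runs for $J$ epochs of $T$ phases each, with a budget $U$, where
\begin{equation}\label{eq:params}
U=n,\qquad T=4q(U+1)+1,\qquad J=\lfloor\log_2N\rfloor+1 .
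\end{equation}
All variables are local, and a subscript denotes the agent that holds them. Calls on one line run in parallel. Lines \ref{l:spread} and \ref{l:list} run in parallel with lines \ref{l:grade1} and \ref{l:grade2}, so a phase takes $4D$ rounds.

\begin{algorithm}[ht]
\caption{\textsf{ALBA}, as executed by each agent}\label{alg}
\begin{algorithmic}[1]
\State $b\gets$ input bit; \ $o^A\gets0$ for all $A\in\cF$ \Comment{$o^A$ marks $A$ as refuted}
\For{epoch $j=1$ to $J$}
  \State $x\gets b$; \ $b\gets0$; \ $\mathit{used}\gets0$; \ $Z^A\gets0$ for all $A\in\cF$
  \For{phase $t=1$ to $T$}
    \State $o^A\gets\Flood_A(o^A)$ for all $A\in\cF$ \label{l:spread}
    \State $\cL\gets\{A\in\cF:\All(o^A)\text{ returns }0\}$ \label{l:list} \Comment{surviving hypotheses}
    \State $w\gets\Some(x)$; \ $a\gets\All(x)$ \label{l:grade1}
    \State $m\gets\Some(a)$; \ $g\gets\All(a)$ \label{l:grade2}
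    \State $b\gets b\vee g$ \label{l:decide}
    \State $s\gets m\wedge\neg\mathit{used}$; \ then $\mathit{used}\gets\mathit{used}\vee m$ \label{l:raise} \Comment{at most one alarm per epoch}
    \State $y^A\gets\Flood_A(s)$ for all $A\in\cF$ \label{l:flood}
    \State $r^A\gets\All(y^A)$; \ $Z^A\gets Z^A+\Flood_A(y^A)$ for all $A\in\cF$ \label{l:count}
    \State $o^A\gets1$ for all $A$ with $Z^A>U$ \label{l:budget} \Comment{budget test}
    \State $h\gets1$ if $|\{A\in\cL:r^A=1\}|\ge|\cL|/(2q)$, else $h\gets0$ \label{l:hear}
    \State $x\gets w\wedge h$ \label{l:next}
  \EndFor
\EndFor
\State Output $b$
\end{algorithmic}
\end{algorithm}

The algorithm has two parts. The first is the budget. An agent \emph{raises an alarm} when $s=1$, and the statistic $Z^A$ counts the phases in which an alarm arrives under hypothesis $A$. Under the true hypothesis only real alarms arrive, and there are at most $U=n$ of them in an epoch. A hypothesis with $Z^A>U$ is therefore false and is discarded. An agent \emph{accepts} an alarm ($h=1$) only if a $1/(2q)$ fraction of its surviving hypotheses report one, and each report is charged to a budget. Hence, in an epoch that keeps at least half of the hypotheses, alarms are accepted in fewer than $T$ phases. In the same epoch, an alarm of the agent $k$ from Theorem~\ref{thm:popular} is accepted by everyone.

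The second part turns the alarm into agreement. The bits $w$, $m$ and $g$ express weak, medium and strong support for the value $1$, and an agent adopts $1$ when it sees strong support. All support disappears after a phase in which no alarm is accepted. The budget thus prevents the adversary from keeping support alive until the last phase and then showing it to only some agents. If any agent sees strong support, then $k$ sees medium support. The first time that $k$ does so, it raises its alarm, and every agent sees strong support one phase later.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, \textsf{ALBA} solves consensus for $(G,\cF)$ in
\begin{equation}\label{eq:rounds}
4D\,\bigl(4q(n+1)+1\bigr)\bigl(\lfloor\log_2N\rfloor+1\bigr)
\end{equation}
rounds. A reliable agent sends at most $N^2+2N$ bits per link in each round.
\end{theorem}

The number of rounds in Theorem~\ref{thm:main} is logarithmic in the number $N$ of fault patterns, whereas for the algorithm of \cite{tv12,tv15} it is at least linear in $N$. Together with Theorem~\ref{thm:nec}, this answers the question posed in the introduction.

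\begin{corollary}\label{cor:poly}
Suppose that some algorithm solves consensus for $(G,\cF)$, in any number of rounds or only in the limit. Then \textsf{ALBA} with $D\le n-1$ solves it in
\begin{itemize}
\item $\mathcal O\bigl(Dnf\min\{f,n/f\}\log(en/f)\bigr)$ rounds, which is $\mathcal O(n^3\log n)$, in the threshold case;
\item $\mathcal O(Dn^{5/2})$ rounds, which is $\mathcal O(n^{7/2})$, if the patterns contain only agents;
\item $\mathcal O(Dn^{7/2})$ rounds, which is $\mathcal O(n^{9/2})$, in general.
\end{itemize}
\end{corollary}

\begin{remark}
The agents use only $V$, $\cF$, $D$ and the identities of their in-neighbors. In the threshold case with $D=n-1$, the same program therefore works on every graph on $V$ that satisfies the 3-reach condition. The algorithm of \cite{tv12,tv15} requires knowledge of $G$.
\end{remark}

\begin{remark}
Some solvable instances need $n-1$ rounds. On a directed path with $\cF=\{\emptyset\}$, the first agent must output its own input, and the last agent must learn it. The worst-case round complexity over all solvable instances is thus $n^{\Theta(1)}$.
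\end{remark}

\section{Applications}

We give two consequences for settings that are common in decentralized control and learning.

\subsection{Locally Bounded Faults}

A set $A\subsetneq V$ is \emph{$f$-local} if every agent outside $A$ has at most $f$ in-neighbors in $A$. The graph $G$ is \emph{$r$-robust} if, of any two disjoint nonempty sets of agents, at least one contains an agent with $r$ or more in-neighbors outside that set \cite{leblanc}. There can be exponentially many $f$-local sets even for $f=1$.

\begin{corollary}\label{cor:local}
If $G$ is $(2f+1)$-robust and $\cF$ is the family of $f$-local sets, then \textsf{ALBA} solves consensus in $\mathcal O(n^{7/2})$ rounds.
\end{corollary}

On these graphs, the iterative method of \cite{leblanc} agrees in the limit, and the randomized method of \cite{dibaji} agrees in finite time almost surely. Corollary~\ref{cor:local} gives exact agreement by a fixed polynomial deadline, at the price of much longer messages and knowledge of $\cF$.

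\subsection{Quantized Vectors}

\begin{corollary}\label{cor:vector}
Let Assumption~\ref{ass} hold, and let each agent have an input in $\{0,\dots,K\}^d$. Within the number of rounds in \eqref{eq:rounds}, the reliable agents can output one common vector, each of whose coordinates lies between the smallest and the largest value of that coordinate among their inputs.
\end{corollary}

Thus, agents that have learned nearby quantized models can replace them by a single model in their bounding box. The number of rounds depends on neither the dimension nor the precision.

\section{Conclusion}

We showed that exact Byzantine consensus over a directed network, when it is possible at all, takes only polynomially many rounds, for any family of agent and link faults. The algorithm tests all fault hypotheses at once against a cumulative budget, so that the adversary can spoil an epoch only by giving up half of the surviving hypotheses. The optimal degree of the polynomial remains open, as does the question whether polynomial communication is possible under the tight condition. We did not treat the weaker conditions that suffice under local broadcast or signatures.

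\begin{thebibliography}{99}
\bibitem{bgp} P.~Berman, J.~A. Garay, and K.~J. Perry. Towards optimal distributed consensus. In \emph{FOCS}, 1989.
\bibitem{bracha} G.~Bracha. Asynchronous Byzantine agreement protocols. \emph{Information and Computation}, 75(2), 1987.
\bibitem{dibaji} S.~M. Dibaji, H.~Ishii, and R.~Tempo. Resilient randomized quantized consensus. \emph{IEEE Transactions on Automatic Control}, 63(8), 2018. arXiv:1710.06994.
\bibitem{dolev} D.~Dolev. The Byzantine generals strike again. \emph{Journal of Algorithms}, 3(1), 1982.
\bibitem{dffls} D.~Dolev, M.~J. Fischer, R.~Fowler, N.~A. Lynch, and H.~R. Strong. An efficient algorithm for Byzantine agreement without authentication. \emph{Information and Control}, 52(3), 1982.
\bibitem{ds} D.~Dolev and H.~R. Strong. Authenticated algorithms for Byzantine agreement. \emph{SIAM Journal on Computing}, 12(4), 1983.
\bibitem{fm} P.~Feldman and S.~Micali. An optimal probabilistic protocol for synchronous Byzantine agreement. \emph{SIAM Journal on Computing}, 26(4), 1997.
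\bibitem{fl} M.~J. Fischer and N.~A. Lynch. A lower bound for the time to assure interactive consistency. \emph{Information Processing Letters}, 14(4), 1982.
\bibitem{flm} M.~J. Fischer, N.~A. Lynch, and M.~Merritt. Easy impossibility proofs for distributed consensus problems. \emph{Distributed Computing}, 1(1), 1986.
\bibitem{fitzi} M.~Fitzi and U.~Maurer. Efficient Byzantine agreement secure against general adversaries. In \emph{DISC}, 1998.
\bibitem{ktv} M.~S. Khan, L.~Tseng, and N.~H. Vaidya. Exact Byzantine consensus on arbitrary directed graphs under local broadcast model. arXiv:1911.07298, 2019.
\bibitem{leblanc} H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram. Resilient asymptotic consensus in robust networks. \emph{IEEE Journal on Selected Areas in Communications}, 31(4), 2013.
\bibitem{road} Q.~Li, B.~Kailkhura, R.~Goldhahn, P.~Ray, and P.~K. Varshney. Robust decentralized learning using ADMM with unreliable agents. arXiv:1710.05241, 2017.
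\bibitem{littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2(4), 1988.
\bibitem{nw} M.~Naor and A.~Wool. The load, capacity, and availability of quorum systems. \emph{SIAM Journal on Computing}, 27(2), 1998.
\bibitem{psl} M.~Pease, R.~Shostak, and L.~Lamport. Reaching agreement in the presence of faults. \emph{Journal of the ACM}, 27(2), 1980.
\bibitem{stv} D.~Sakavalas, L.~Tseng, and N.~H. Vaidya. Asynchronous Byzantine approximate consensus in directed networks. In \emph{PODC}, 2020. arXiv:2004.09054.
\bibitem{tv12} L.~Tseng and N.~H. Vaidya. Exact Byzantine consensus in directed graphs. arXiv:1208.5075, 2012.
\bibitem{tv15} L.~Tseng and N.~H. Vaidya. Fault-tolerant consensus in directed graphs. In \emph{PODC}, 2015.
\bibitem{vt26} N.~H. Vaidya and L.~Tseng. Byzantine consensus in directed graphs with message authentication. arXiv:2605.11309, 2026.
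\bibitem{vtl} N.~H. Vaidya, L.~Tseng, and G.~Liang. Iterative approximate Byzantine consensus in arbitrary directed graphs. In \emph{PODC}, 2012.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

Except in the proof of Theorem~\ref{thm:nec} and in the proofs of the corollaries, Assumption~\ref{ass} is in force and an execution with true pattern $F$ is fixed. A \emph{source component} of a directed graph is a strongly connected component that no link enters. In the threshold case, the next lemma is known from \cite{tv12,stv}.

\begin{lemma}\label{lem:source}
If $A$ is proper, then $S_A$ is the unique source component of $G-(F\cup A)$. If $A$ and $B$ are proper, then $S_A\cap S_B\neq\emptyset$.
\end{lemma}
\begin{proof}
The graph $G-(F\cup A)$ is nonempty, so it has a source component $C$, and $R_u(F\cup A)=C$ for every $u\in C$. Two different source components would be disjoint, which contradicts \eqref{eq:reach} with $B=A$. Thus $C$ is unique. Every vertex of a finite directed graph is reachable from a source component, so $C\subseteq S_A$. Also $S_A\subseteq R_u(F\cup A)=C$ for $u\in C$. For the second claim, apply \eqref{eq:reach} to $u\in S_A$ and $v\in S_B$.
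\end{proof}

\begin{lemma}\label{lem:flood}
Every call of $\Flood$ has the following properties.
\begin{enumerate}
\item[(a)] A reliable agent $u$ with $x_u=1$ returns $1$ in $\Flood_A(x)$.
\item[(b)] If $x\equiv0$, then $\Flood_F(x)\equiv0$.
\item[(c)] If $A$ is not proper, or if $A$ is proper and $x_k=1$ for some $k\in S_A$, then $\Flood_A(x)\equiv1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The bit of an agent outside $A$ never decreases, and an agent in $A$ returns $1$.

(b) No reliable agent lies in $F$. In $\Flood_F$, it uses only links not controlled by $F$, and these carry the bits of reliable agents unchanged. By induction on the rounds, all these bits are $0$.

(c) Agents in $A$ return $1$, which settles the case where $A$ is not proper. Otherwise let $u\in H\setminus A$. There is a path from $k$ to $u$ of length at most $D$ in $G-(F\cup A)$. Its agents are reliable and take part in the call. Its links are not controlled by $F$, so they deliver correctly, and not controlled by $A$, so they are used. The bit $1$ therefore reaches $u$ within $D$ rounds.
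\end{proof}

\section{Proof of Theorem \ref{thm:nec}}

Suppose that $X=R_u(F\cup A)$ and $Y=R_v(F\cup B)$ are disjoint, and fix an algorithm. We construct three executions:
\begin{itemize}
\item $\mathcal E_0$ has true pattern $A$, and all inputs are $0$;
\item $\mathcal E_1$ has true pattern $B$, and all inputs are $1$;
\item $\mathcal E$ has true pattern $F$, and the inputs are $0$ on $X$ and $1$ elsewhere.
\end{itemize}
The agents of $X$ are reliable in $\mathcal E$ and $\mathcal E_0$, and those of $Y$ are reliable in $\mathcal E$ and $\mathcal E_1$.

The executions are built together, one round at a time. In each of them, the messages on the uncontrolled links are determined by the earlier rounds. Consider a link $e=(p,p')$ with $p'\in X$.
\begin{itemize}
\item If $F$ controls $e$ and $A$ does not, the adversary of $\mathcal E$ copies the message that $e$ carries in $\mathcal E_0$.
\item If $A$ controls $e$ and $F$ does not, the adversary of $\mathcal E_0$ copies the message that $e$ carries in $\mathcal E$.
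\item If both control $e$, it carries the empty message in both executions.
\item If neither controls $e$, then $e$ is a link of $G-(F\cup A)$, so $p\in X$.
\end{itemize}
Links that end in $Y$ are treated in the same way, with $B$ and $\mathcal E_1$ in place of $A$ and $\mathcal E_0$. Since $X\cap Y=\emptyset$, no link of $\mathcal E$ is assigned twice. All remaining controlled links carry the empty message.

By induction on the rounds, every agent of $X$ has the same input and receives the same messages in $\mathcal E$ as in $\mathcal E_0$. The same holds for $Y$ with $\mathcal E$ and $\mathcal E_1$. If \eqref{eq:consensus} holds in $\mathcal E_0$ and $\mathcal E_1$, then in $\mathcal E$ we have $b_u^\ast=0$ and $b_v^\ast=1$, whether these are outputs or limits. So \eqref{eq:consensus} fails in $\mathcal E$. \qed

\section{Proof of Theorem \ref{thm:vote}}

(a) If $x\equiv1$, every flood returns $1$ by Lemma~\ref{lem:flood}(a), so $\Some(x)\equiv1$. If $x\equiv0$, the flood with $B=F$ returns $0$ by Lemma~\ref{lem:flood}(b), so $\Some(x)\equiv0$. The claim for $\All$ follows by complementation.

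(b) Suppose that a reliable agent $u$ obtains $1$ from $\All(x)$. Then it obtained $0$ from $\Flood_B(1-x)$ for some $B\in\cF$. By Lemma~\ref{lem:flood}(c), $B$ is proper and $x_k=1$ for all $k\in S_B$. By Lemma~\ref{lem:source}, $S_B$ meets $S_A$ for every proper $A$, which is the first claim. Lemma~\ref{lem:flood}(c) now gives $\Flood_A(x)\equiv1$ for every $A\in\cF$ and every call, and hence $\Some(x)\equiv1$. \qed

\section{Proof of Theorem \ref{thm:popular}}

For $k\in H$, let $c_k=|\{A\in\cM:k\in S_A\}|$. The first two bounds below are the load bounds of Naor and Wool \cite{nw}, applied to the source sets.

\subsection{General case}
By Lemma~\ref{lem:source},
\[
|\cM|^2\le\sum_{A,B\in\cM}|S_A\cap S_B|=\sum_{k\in H}c_k^2\le n\max_kc_k^2 .
\]
Thus $\max_kc_k\ge|\cM|/\sqrt n$.

\subsection{Threshold case: the bound $n/(f+1)$}
Every source set has at least $f+1$ agents, as observed in \cite{tv12}. Indeed, if $|S_A|\le f$, then $B=S_A$ belongs to $\cF$. It is proper because $|H|\ge n-f>f$. But $S_B$ is disjoint from $B=S_A$, contradicting Lemma~\ref{lem:source}. Therefore $\sum_kc_k\ge(f+1)|\cM|$, and $\max_kc_k\ge(f+1)|\cM|/n$.

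\subsection{Threshold case: the bound $f+1$}
For $X\subseteq H$, let $\partial X$ be the set of agents in $H\setminus X$ that have a link into $X$. Choose a nonempty $X\subseteq H$ that is minimal under inclusion subject to $|\partial X|\le f$. Such a set exists because $\partial H=\emptyset$. Fix $z\in X$. We claim that $\partial X\cup\{z\}$ meets every source set $S_A$. Since this set has at most $f+1$ agents, the claim gives $\max_kc_k\ge|\cM|/(f+1)$.

The pattern $B=\partial X$ belongs to $\cF$, and it is proper because $z\in H\setminus B$. No link of $G-(F\cup B)$ enters $X$, so $S_B\subseteq R_z(F\cup B)\subseteq X$. By Lemma~\ref{lem:source}, $Y=X\cap S_A$ is nonempty.

Suppose that $\partial X\cap S_A=\emptyset$, and let $p\in\partial Y$. If $p\in S_A$, then $p\notin X$ because $p\notin Y$, so $p\in\partial X\cap S_A$, which is impossible. Hence $p$ is a reliable agent outside $S_A$ with a link into $S_A$. As $S_A$ is a source component of $G-(F\cup A)$, we have $p\in A$. Thus $|\partial Y|\le|A|\le f$. By minimality $Y=X$, and so $z\in S_A$. \qed

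\section{Proof of Theorem \ref{thm:main}}

The complexity bounds are read off the algorithm. There are $JT$ phases, each made of four stages of $D$ rounds, which gives \eqref{eq:rounds}. A call of $\Flood$ uses one bit per link and round, and a call of $\Some$ or $\All$ uses $N$. The four stages therefore use at most $3N$, $N^2+2N$, $N$ and $N^2+N$ bits per link and round. It remains to prove \eqref{eq:consensus}.

\subsection{The budgets}

Say that $A$ is \emph{counted} in a phase if some reliable agent $u$ has both $A\in\cL_u$ and $r_u^A=1$ in that phase. Note that the bits $o_u^A$ never decrease, by Lemma~\ref{lem:flood}(a), and are not reset between epochs.

\begin{lemma}\label{lem:lists}
The lists of the reliable agents have the following properties.
\begin{enumerate}
\item[(a)] Every list contains $F$, and contains only proper patterns.
\item[(b)] If $A$ is missing from one list in some phase, then it is missing from every list in all later phases, including those of later epochs.
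\item[(c)] Each pattern is counted in at most $U+1$ phases of an epoch.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In a phase with $s\equiv0$, two applications of Lemma~\ref{lem:flood}(b) give $y^F\equiv0$ and $\Flood_F(y^F)\equiv0$, so no reliable agent increases $Z^F$. By line~\ref{l:raise}, each reliable agent has $s=1$ at most once per epoch. Hence $Z_u^F\le n=U$ always holds for reliable $u$, and line~\ref{l:budget} never sets $o_u^F$. By Lemma~\ref{lem:flood}(b), line~\ref{l:spread} preserves $o^F\equiv0$. So $\All(o^F)\equiv0$ in every phase, by Theorem~\ref{thm:vote}(a), and $F$ is in every list. If $A$ is not proper, line~\ref{l:spread} gives $o^A\equiv1$, so $\All(o^A)\equiv1$ and $A$ is in no list.

(b) By (a) we may assume that $A$ is proper. If $A$ is missing from a list, then $\All(o^A)\not\equiv0$. By Theorem~\ref{thm:vote}(b), $o_k^A=1$ for some $k\in S_A$, and this remains true from then on. In every later phase, line~\ref{l:spread} gives $o^A\equiv1$ by Lemma~\ref{lem:flood}(c), and so $\All(o^A)\equiv1$.

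(c) If $A$ is counted, then $\All(y^A)\not\equiv0$. By Theorem~\ref{thm:vote}(b), $\Flood_A(y^A)\equiv1$, so every reliable agent increases $Z^A$ in line~\ref{l:count}. After $U+1$ such phases in one epoch, line~\ref{l:budget} gives $o^A\equiv1$. From the next phase on, $A$ is in no list and cannot be counted.
\end{proof}

\subsection{A stable epoch}

For epoch $j$, let $\cP_j$ be the union of the reliable agents' lists in its first phase, and let $\cM_j$ be the intersection of their lists in its last phase. By Lemma~\ref{lem:lists}(a) and (b),
\begin{equation}\label{eq:sandwich}
F\in\cM_j\subseteq\cL_u\subseteq\cP_j\quad\text{for every reliable $u$ and every phase of epoch $j$,}
\end{equation}
and $\cP_{j+1}\subseteq\cM_j$ for $j<J$. Call epoch $j$ \emph{stable} if $|\cM_j|\ge|\cP_j|/2$.

\begin{lemma}\label{lem:stable}
At least one epoch is stable. In a stable epoch:
\begin{enumerate}
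\item[(a)] there is a reliable agent $k$ such that $h\equiv1$ in any phase in which $s_k=1$;
\item[(b)] $h\not\equiv0$ in at most $T-1$ phases.
\end{enumerate}
\end{lemma}
\begin{proof}
If no epoch were stable, we would have $|\cM_J|<N/2^J<1$, contradicting $F\in\cM_J$. Let epoch $j$ be stable.

(a) The family $\cM_j$ is nonempty and consists of proper patterns. Let $k$ be the agent that Theorem~\ref{thm:popular} provides for it. This choice depends on the whole execution, which is harmless because the algorithm never refers to $k$. Suppose that $s_k=1$ in some phase of the epoch. For each $A\in\cM_j$ with $k\in S_A$, Lemma~\ref{lem:flood}(c) gives $y^A\equiv1$, and then $r^A\equiv1$ by Theorem~\ref{thm:vote}(a). By \eqref{eq:sandwich}, every reliable $u$ has
\[
|\{A\in\cL_u:r_u^A=1\}|\ \ge\ \frac{|\cM_j|}{q}\ \ge\ \frac{|\cP_j|}{2q}\ \ge\ \frac{|\cL_u|}{2q},
\]
so $h_u=1$.

(b) If $h_u=1$ for a reliable $u$, the number of patterns counted in that phase is at least
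\[
\frac{|\cL_u|}{2q}\ \ge\ \frac{|\cM_j|}{2q}\ \ge\ \frac{|\cP_j|}{4q}.
\]
All counted patterns lie in $\cP_j$. By Lemma~\ref{lem:lists}(c), there are at most $(U+1)|\cP_j|$ pairs consisting of a phase of the epoch and a pattern counted in it. Hence $h\not\equiv0$ in at most $4q(U+1)=T-1$ phases.
\end{proof}

\subsection{Validity and agreement}

\begin{lemma}\label{lem:valid}
If $b\equiv\beta$ before an epoch, then $b\equiv\beta$ after it.
\end{lemma}
\begin{proof}
We use Theorem~\ref{thm:vote}(a). If $\beta=1$, the first phase starts with $x\equiv1$, so $a\equiv1$ and $g\equiv1$. Line~\ref{l:decide} sets $b\equiv1$ for the rest of the epoch. Now let $\beta=0$. A phase that starts with $x\equiv0$ has $w\equiv0$, $a\equiv0$ and $g\equiv0$, and ends with $x\equiv0$. By induction $g\equiv0$ in all phases, and $b\equiv0$ at the end.
\end{proof}

\begin{lemma}\label{lem:agree}
After a stable epoch, $b\equiv0$ or $b\equiv1$.
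\end{lemma}
\begin{proof}
If $g\equiv0$ in every phase of the epoch, then $b\equiv0$. Otherwise $g=\All(a)\not\equiv0$ in some phase, and Theorem~\ref{thm:vote}(b) gives $m=\Some(a)\equiv1$ in that phase. Let $k$ be the agent of Lemma~\ref{lem:stable}(a). There is then a first phase $t$ of the epoch in which $m_k=1$.

In phase $t$ we have $s_k=1$, so $h\equiv1$. Since $m=\Some(a)\not\equiv0$, Theorem~\ref{thm:vote}(a) gives $a\not\equiv0$. As $a=\All(x)$, Theorem~\ref{thm:vote}(b) gives $w=\Some(x)\equiv1$. By line~\ref{l:next}, phase $t$ ends with $x\equiv1$.

We next show that $t<T$. If $h\equiv0$ held in some phase $t'<t$ of the epoch, then phase $t'$ would end with $x\equiv0$. All later phases of the epoch would have $w\equiv0$ and would end with $x\equiv0$, contrary to what we found for phase $t$. Thus $h\not\equiv0$ in each of the phases $1,\dots,t$, and Lemma~\ref{lem:stable}(b) gives $t\le T-1$.

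Phase $t+1$ therefore belongs to the epoch and starts with $x\equiv1$. In it $a\equiv1$ and $g\equiv1$, so $b\equiv1$ from then to the end of the epoch.
\end{proof}

By Lemmas~\ref{lem:stable} and \ref{lem:agree}, the reliable agents hold a common value of $b$ after some epoch, and by Lemma~\ref{lem:valid} they keep it until the end. If their inputs are all equal, Lemma~\ref{lem:valid} shows that this value is the common input. Otherwise both bits are inputs of reliable agents. In either case \eqref{eq:consensus} holds. \qed

\section{Proofs of Corollaries \ref{cor:poly}, \ref{cor:local} and \ref{cor:vector}}

\subsection{Corollary \ref{cor:poly}}
By Theorem~\ref{thm:nec}, Assumption~\ref{ass} holds. Theorem~\ref{thm:main} then gives $\mathcal O(Dqn(1+\log N))$ rounds. In the threshold case, $N=\sum_{i\le f}\binom ni\le(en/f)^f$ and $q=\mathcal O(\min\{f,n/f\})$, and also $f\min\{f,n/f\}\le n$. In the other two cases, $q=\mathcal O(\sqrt n)$, and $\log_2N$ is at most $n$ and $|V|+|E|\le n^2$, respectively. \qed

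\subsection{Corollary \ref{cor:local}}
Let $F$ and $A$ be $f$-local, and let $X=R_u(F\cup A)$. An agent of $X$ lies outside $F\cup A$, and all its in-neighbors outside $X$ lie in $F\cup A$. It therefore has at most $2f$ in-neighbors outside $X$. The same holds for $Y=R_v(F\cup B)$ with $B$ any $f$-local set. Since $G$ is $(2f+1)$-robust, the nonempty sets $X$ and $Y$ are not disjoint. So Assumption~\ref{ass} holds, and Theorem~\ref{thm:main} applies with $N\le2^n$ and $D=n-1$. \qed

\subsection{Corollary \ref{cor:vector}}
For each coordinate $i$ and each $\ell\in\{1,\dots,K\}$, run a copy of \textsf{ALBA} in which an agent has input $1$ exactly when its $i$-th coordinate is at least $\ell$. All copies run in parallel. As its $i$-th output coordinate, an agent takes the number of copies for $i$ that output $1$. This number is the same at all reliable agents. Let $\ell_{\min}$ and $\ell_{\max}$ be the extreme values of coordinate $i$ among the reliable inputs. By \eqref{eq:consensus}, the copies with $\ell\le\ell_{\min}$ output $1$ and those with $\ell>\ell_{\max}$ output $0$. The number therefore lies in $[\ell_{\min},\ell_{\max}]$. \qed

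\end{document}
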